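# A Short Proof of the $1/(1+\kappa)$ Guarantee for Distributed Greedy Task Assignment with Submodular Utility Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qu, Brown and Li proposed a distributed greedy algorithm by which $N$ agents each select one task. Suppose that the task utilities are normal, nondecreasing and submodular with curvature $\kappa\in[0,1]$, and that every agent is active at least once in any $W$ consecutive steps. They proved that the algorithm stops within $WN$ steps with at least $1/(1+\kappa)$ of the optimal utility, and that this constant cannot be raised when ties and conflicts are settled arbitrarily. We give a shorter, self-contained proof of the whole theorem. For the bound, we move the agents one at a time from their optimal tasks to their greedy tasks. Each move loses at most $\kappa$ times what that agent contributed in the run. For tightness, one two-task construction, in which every selection gains exactly $1$, covers all $\kappa\in[0,1]$.

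## 1 Introduction

In multi-agent task assignment, each agent picks one of the tasks open to it, and each task yields a utility that depends on who has picked it. The aim is to maximize the total utility. Examples include pointing satellites at ground locations and allocating weapons to targets. In such systems a central coordinator may be unavailable, so agents have to decide from local information and at their own pace.

Qu, Brown and Li [7] designed a greedy algorithm for this setting. Their main result [7, Thm. 2] concerns normal, nondecreasing, submodular utilities of curvature $\kappa$, and agents whose idle periods are bounded. It gives finite termination, an efficiency ratio of at least $1/(1+\kappa)$, and examples that approach this ratio. They prove the bound by estimating the utility of the *union* of an optimal profile and the greedy profile, once from above and once from below. This takes three lemmas and four facts about the agents that select in each step. Both estimates must also set aside the agents on which the two profiles agree.

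In this paper we prove the same theorem without forming the union. We take each agent off its optimal task *before* placing it on its greedy task. If the agent gained $p$ in the run, the removal costs at most $p$ and the placement recovers at least $(1-\kappa)p$. Summing over the agents gives the bound. No agent needs separate treatment, and the only tool is a one-line inequality for a single task.

We also simplify the tightness proof. The example in [7] uses geometric weights and requires $0<\kappa<1$. Its properties are verified in an appendix, and the case $\kappa=1$ is referred to [6]. The example below has no geometric weights, is checked from two marginal formulas, and includes both endpoints.

### *1.1 Related Work*

The ratio $1/2$ for greedy submodular maximization over a matroid is due to Fisher, Nemhauser and Wolsey [3]. Conforti and Cornuéjols [2] introduced curvature and refined the ratio to $1/(1+\kappa)$. Rajaraman and Vaze [8] sharpened it further with a parameter that measures the gap between the best and second-best greedy choices, and they also treat online arrivals. Like the proof in [7], their matroid analysis accounts separately for the elements common to the greedy and optimal solutions.

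The arguments closest to ours are proofs of the ratio $1/2$. Lehmann, Lehmann and Nisan [5] argue by induction, removing one item at a time from the optimal allocation. Buchbinder, Feldman, Filmus and Garg [1, Lemma 3.2] track a set made of a greedy prefix and an optimal suffix. Our intermediate profiles are these sets, so the interpolation is not new. Where [1] uses monotonicity to discard the value of the inserted element, we keep a $(1-\kappa)$ share of it. We also observe that the argument applies directly to asynchronous runs with simultaneous selections. We do not know of a published proof of the curvature bound in this form.

Our tight example keeps the layout of the one in [7], which comes from [2]: two tasks and two interlocking chains of agents. The weights are different. Equal greedy gains also appear in a tight example of Konda, Chandan, Grimsman and Marden [4], for a model in which players move in turn and may choose several resources at once.

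## 2 Problem Formulation and Preliminaries

### *2.1 Problem Formulation*

Let $\mathcal A$ be a set of $N$ agents and $\mathcal T$ a finite set of tasks. Agent $a$ has a nonempty admissible set $\mathcal T_a\subset\mathcal T$, and task $\tau$ has a utility function $U_\tau:2^{\mathcal A}\to\mathbb R$. An assignment profile $\Pi$ places each agent $a$ on at most one task, which must lie in $\mathcal T_a$. Writing $A_\tau(\Pi)$ for the set of agents on $\tau$, we seek to maximize

$$U(\Pi)=\sum_{\tau\in\mathcal T}U_\tau(A_\tau(\Pi)).$$

Let $\Pi^*$ be a maximizer. When $U(\Pi^*)>0$, the efficiency ratio of $\Pi$ is $U(\Pi)/U(\Pi^*)$.

### *2.2 Submodular Utility Function*

For $a\notin A$, denote the marginal utility of agent $a$ at task $\tau$ by

$$\rho_{a,\tau}(A)=U_\tau(A\cup\{a\})-U_\tau(A).$$

**Assumption 1** *Every $U_\tau$ is normal, nondecreasing and submodular. That is, $U_\tau(\emptyset)=0$, and $0\le\rho_{a,\tau}(B)\le\rho_{a,\tau}(A)$ whenever $A\subset B\subset\mathcal A\setminus\{a\}$.*

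**Definition 1** *The curvature is*

$$\kappa=\max_{(a,\tau):\,\rho_{a,\tau}(\emptyset)>0}\left(1-\frac{\rho_{a,\tau}(\mathcal A\setminus\{a\})}{\rho_{a,\tau}(\emptyset)}\right)\in[0,1],$$

*with $\kappa=0$ if there is no such pair.*

For $A\subset B\subset\mathcal A\setminus\{a\}$ we have

$$\rho_{a,\tau}(A)\ \ge\ \rho_{a,\tau}(B)\ \ge\ (1-\kappa)\,\rho_{a,\tau}(A). \tag{1}$$

The first inequality is submodularity. The second, which is standard and is also Lemma 1 of [7], follows from

$$\rho_{a,\tau}(B)\ge\rho_{a,\tau}(\mathcal A\setminus\{a\})\ge(1-\kappa)\rho_{a,\tau}(\emptyset)\ge(1-\kappa)\rho_{a,\tau}(A).$$

Here the outer steps use submodularity. The middle step is Definition 1, and is trivial if $\rho_{a,\tau}(\emptyset)=0$.

## 3 The Distributed Greedy Algorithm

### *3.1 Algorithm and Guarantee*

We recall Algorithm 2 of [7]. All agents start unassigned. Let $A_\tau^k$ be the set of agents that selected $\tau$ before step $k$. In each step $k=0,1,\dots$, some of the unassigned agents are active, and three stages take place.

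1. **Preliminary Selection.** Each active agent $a$ preselects a task that maximizes $\rho_{a,\tau}(A_\tau^k)$ over $\tau\in\mathcal T_a$, breaking ties arbitrarily.
2. **Conflict Resolution.** For each preselected task, exactly one of the agents that preselected it is elected, by an arbitrary rule.
3. **Selection Implementation.** Each elected agent selects its task, announces this to the agents for which that task is admissible, and terminates. The other agents stay unassigned.

Agents therefore communicate only if they share an admissible task.

**Assumption 2** *Until it terminates, each agent is active at least once in any $W$ consecutive steps.*

**Theorem 1** ([7, Thm. 2]) *Under Assumptions 1 and 2, all agents terminate within $WN$ steps, and the final profile $\Pi^D$ satisfies*

$$U(\Pi^D)\ \ge\ \frac{1}{1+\kappa}\,U(\Pi^*).$$

*The constant is tight. For every $\kappa\in[0,1]$, $W\ge1$ and $\varepsilon>0$, there are an instance of curvature $\kappa$ and a run, both satisfying the assumptions, whose efficiency ratio is less than $\frac1{1+\kappa}+\varepsilon$.*

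### *3.2 Proof of Theorem 1*

#### *3.2.1 Proof of the bound*

If an agent is unassigned at the start of a block of $W$ steps, it preselects some task during the block, and that task then receives an agent. Hence $N$ blocks suffice to assign everyone.

For each agent $a$, let $\tau_a^D$ be the task it selects, $k_a$ the step in which it does so, and $p_a=\rho_{a,\tau_a^D}(A^{k_a}_{\tau_a^D})$ its gain. A task receives at most one agent per step, so the utility of $\tau_a^D$ rises by exactly $p_a$ in step $k_a$. Therefore

$$U(\Pi^D)=\sum_{a\in\mathcal A}p_a. \tag{2}$$

Since the utilities are nondecreasing, we may assume that $\Pi^*$ places every agent $a$ on some task $\tau_a^*\in\mathcal T_a$. We turn $\Pi^*$ into $\Pi^D$ by moving the agents one at a time, in order of increasing $k_a$ with ties ordered arbitrarily. To move $a$, we remove it from $\tau_a^*$ and then place it on $\tau_a^D$. The two tasks may coincide.

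Let $B_\tau$ be the set of agents on $\tau$ just after $a$ is removed. All agents that selected before step $k_a$ have already been moved, so $A_\tau^{k_a}\subset B_\tau\subset\mathcal A\setminus\{a\}$ for every $\tau$. By (1) and the greedy choice of $a$,

$$
\begin{aligned}
\text{the removal loses}\quad&\rho_{a,\tau_a^*}(B_{\tau_a^*})\ \le\ \rho_{a,\tau_a^*}(A^{k_a}_{\tau_a^*})\ \le\ p_a,\\
\text{the placement gains}\quad&\rho_{a,\tau_a^D}(B_{\tau_a^D})\ \ge\ (1-\kappa)\,p_a .
\end{aligned}
$$

Thus moving $a$ lowers $U$ by at most $\kappa p_a$. Summing over the agents and using (2) gives $U(\Pi^*)-U(\Pi^D)\le\kappa\,U(\Pi^D)$, as required.

#### *3.2.2 Proof of the tightness of the bound*

Fix $\kappa\in[0,1]$ and $n\ge2$. Take agents $x_1,\dots,x_n,y_1,\dots,y_n$ and two tasks $\sigma,\tau$, both admissible for everyone. Let

$$U_\sigma(A)=|A|+\kappa\,\bigl|\{\,i<n:\ y_{i+1}\in A,\ x_i\notin A\,\}\bigr|,$$

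and define $U_\tau$ by exchanging the letters $x$ and $y$. Both functions vanish on $\emptyset$. The marginals at $\sigma$ are

$$
\rho_{x_i,\sigma}(A)=\begin{cases}1-\kappa&\text{if } i<n,\ y_{i+1}\in A,\\ 1&\text{otherwise,}\end{cases}
\qquad
\rho_{y_i,\sigma}(A)=\begin{cases}1+\kappa&\text{if } i>1,\ x_{i-1}\notin A,\\ 1&\text{otherwise,}\end{cases}
$$

and those at $\tau$ are symmetric. They are nonnegative and do not increase with $A$, so Assumption 1 holds. Each ratio in Definition 1 equals $1$, $\frac1{1+\kappa}$ or $1-\kappa$. The last is the smallest and occurs for $(x_1,\sigma)$, so the curvature is exactly $\kappa$.

Let every unassigned agent be active in every step, which satisfies Assumption 2 for all $W$. Suppose that before step $k<n$, task $\sigma$ holds $\{x_1,\dots,x_k\}$ and task $\tau$ holds $\{y_1,\dots,y_k\}$, as is true for $k=0$. By the formulas above, $x_{k+1}$ and $y_{k+1}$ each have marginal $1$ at both tasks. So $x_{k+1}$ may preselect $\sigma$, $y_{k+1}$ may preselect $\tau$, and both may be elected. Nobody else then selects in this step, because there are only two tasks.

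By induction, this run ends with every $x_i$ on $\sigma$ and every $y_i$ on $\tau$, for a utility of $2n$. Exchanging the two groups gives utility $2n+2\kappa(n-1)$. Hence

$$\frac{U(\Pi^D)}{U(\Pi^*)}\ \le\ \frac{n}{n+\kappa(n-1)}\ \longrightarrow\ \frac1{1+\kappa}\qquad(n\to\infty).$$

This completes the proof of Theorem 1. □

**Remark 1** The second inequality in (1) needs $a\notin B$, since adding an agent that is already present gains nothing. When greedy pairs are added to an intact optimal profile, this condition fails for the agents with $\tau_a^*=\tau_a^D$, and they must be tracked separately. Removing $a$ first makes the condition automatic.

## 4 Conclusion

The guarantee of [7] follows from one estimate per agent: moving it from its optimal task to its greedy task loses at most $\kappa$ times its gain. The rule of one selection per task per step is needed in the bound only to make these gains add up to the final utility. In the tight example every gain is $1$, and all but two of the moves lose exactly $\kappa$.
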